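# Tracking of a vector signal in Gaussian white noise by an equally constrained trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in $\mathbb R^d$, whose $k$-th derivative lies in a compact convex set $K$, is observed in white noise of small intensity $\varepsilon$. It has to be tracked on-line by a trajectory whose $k$-th derivative lies in the same set. For a Euclidean ball and $d\ge2$, we find the exact asymptotics of the minimax terminal error for the signal and for each of its first $k-1$ derivatives. All these errors have order $\varepsilon^{1/(k+1)}$, which is worse by a power of $\varepsilon$ than for unconstrained filters. This order is attainable for every $K$. It cannot be improved if the support function of $K$ has a non-zero second derivative on a set of positive measure.

**Keywords:** Gaussian white noise; On-line tracking; Exact minimax constant; Pursuit with equal speeds; Spectral factorization.

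## 1 Introduction and Main Results

Suppose that a signal $S(t)\in\mathbb R^d$ is observed through the process

$$dX_t=S(t)\,dt+\varepsilon\,dW_t,\qquad -T\le t\le T,\qquad X_{-T}=0,\tag{1.1}$$

where $W$ is a standard Wiener process in $\mathbb R^d$. Fix an integer $k\ge1$ and a non-empty compact convex set $K\subset\mathbb R^d$. Denote by $\Sigma^k(K)$ the class of functions such that $S^{(k-1)}$ is absolutely continuous and $S^{(k)}\in K$ almost everywhere.

For $K=[-\ell,\ell]$ and bounded initial values, the recursive filter of Chow, Khasminskii and Liptser [1] estimates $S^{(j)}(t)$ with root mean square error of order

$$\varepsilon^{2(k-j)/(2k+1)},\qquad j=0,\dots,k-1.\tag{1.2}$$

This is the minimax rate [2]; see [3] for the regression model. Filtering each coordinate separately gives (1.2) in any dimension.

The output of this filter is not an admissible signal. It is nowhere differentiable, so a vehicle with the capabilities of the target could not follow it. We ask what accuracy remains when the tracker must itself belong to the class. Off-line, and for integrated square loss, this requirement costs nothing, since an estimate can be projected onto the class. On-line, the part of the trajectory already drawn cannot be changed.

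Call a process $Y(t)$, $0\le t\le T$, a *proper tracker* if its paths belong to $\Sigma^k(K)$ and $Y(t),\dots,Y^{(k-1)}(t)$ depend only on $X_s$, $s\le t$. The interval $[-T,0]$ serves as a boundary layer, from which the initial state is chosen. With $|\cdot|$ the Euclidean norm, put

$$\mathcal R_j(\varepsilon)=\inf_{Y\ \rm proper}\ \sup_{S\in\Sigma^k(K)}\Big(E\,|Y^{(j)}(T)-S^{(j)}(T)|^2\Big)^{1/2}.$$

As in [1], the supremum is over non-random signals.

**Theorem 1.1.** *Let $d\ge2$, and let $K$ be the Euclidean ball of radius $\ell$ centred at the origin. Then, for $0\le j\le k-1$ and $m=k-1-j$,*

$$\lim_{\varepsilon\to0}\frac{\mathcal R_j(\varepsilon)}{\varepsilon^{1/(k+1)}}=\frac{2k+2}{\pi}\,\frac{T^m}{m!}\left[\frac{(k+1)(d-1)\,\ell^{2k}\,T}{(2k+1)\big(2(k+1)m+1\big)}\right]^{1/(2k+2)}.\tag{1.3}$$

The exponent is not a peculiarity of the ball. Let $f_K(x)=\max_{v\in K}\langle x,v\rangle$ be the support function. By Alexandrov's theorem, it has a second derivative almost everywhere.

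**Theorem 1.2.** (a) *For every $K$ there are a constant $C$ and, for each small $\varepsilon$, a proper tracker such that*

$$E\sup_{0\le t\le T}|Y^{(j)}(t)-S^{(j)}(t)|^2\le C\varepsilon^{2/(k+1)}$$

*for all $S\in\Sigma^k(K)$ and $0\le j\le k-1$. The bound also holds for random signals from $\Sigma^k(K)$ that react to the noise and to the tracker.*

(b) *If the second derivative of $f_K$ is non-zero on a set of positive Lebesgue measure, then $\liminf_{\varepsilon\to0}\varepsilon^{-1/(k+1)}\mathcal R_j(\varepsilon)>0$ for $0\le j\le k-1$.*

Part (b) covers, for example, all $\ell_p$-balls with $1<p<\infty$ and $d\ge2$. It does not cover polytopes. The efficient tracker in Theorem 1.1 depends on $j$ and $T$. Both lower bounds remain true when the initial state of the signal is known.

In contrast with (1.2), the signal is tracked at no better rate than its highest derivative, and the rate deteriorates as $k$ grows. The effect is multidimensional: for $d=1$, the proof in Section 3 gives $\mathcal R_j=o(\varepsilon^{1/(k+1)})$.

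By scaling, (1.3) also describes the case of fixed $\varepsilon$ and $T\to\infty$. For instance, a pursuer in the plane with the same top speed $\ell$ as its target falls behind, in the minimax sense, by

$$(1+o(1))\,\frac4\pi\Big(\frac23\,\ell^2\varepsilon^2T\Big)^{1/4}.$$

The closest earlier result known to us is due to Rote [4]. He considered pursuit with equal speeds in the plane, with bounded observation errors chosen by an adversary, and showed that the distance grows like $T^{1/3}$. Klein and Suri [5] treated errors proportional to the distance. These works concern $k=1$ and have no stochastic noise. Aldana-López, Seeber, Haimovich and Gómez-Gutiérrez [6] built an optimal scalar differentiator with Lipschitz output. Their noise is bounded, and their Lipschitz constant is strictly larger than that of the derivative being estimated.

Several of our tools are classical. Lower bounds by Gaussian priors with a water-filling spectrum go back to Pinsker [7], and logarithmic formulas for causal filtering errors to Yovits and Jackson [8]. Formula (2.1) below is a Bode-type integral [9]. The condition $|H|\le1$ is familiar from string stability of vehicle platoons [10]. The operator $\Pi$ of Section 3 is the zero-effort miss of guidance theory.

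Section 2 explains the constant heuristically and states two lemmas on linear filters. Theorem 1.1 is proved in Sections 3 and 4, and Theorem 1.2 in Section 5. The two lemmas are proved in the Appendix (Section 6).

## 2 Heuristic Choice of the Tracker

Throughout, $\|\cdot\|$ is the $L^2$-norm and

$$\nu=2k+2,\qquad J=\frac1{\nu-1}\Big(\frac\nu\pi\Big)^{\nu},\qquad G^*=\frac{\nu^2}{\pi(\nu-1)}.$$

The following argument only motivates the construction. Take $\ell=1$ and $j=k-1$. Smooth the observed path of $S^{(k-1)}$ by a causal kernel $h$ with Laplace transform $H$, $H(0)=1$, and run along the smoothed path at full speed. The tracker then lags by about $D=\int th(t)\,dt$. If $|H(i\omega)|\le1$, smoothing does not lengthen a path of unit speed.

Noise does lengthen it. It adds to each coordinate of the velocity an error of variance $\varepsilon^2\|h^{(k)}\|^2$. The error along the motion averages out, but the $d-1$ transverse errors add length at the rate $\frac{d-1}2\varepsilon^2\|h^{(k)}\|^2$. The tracker has no spare speed with which to recover this length.

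For a minimum-phase filter,

$$D=\frac1{2\pi}\int_{\mathbb R}\log|H(i\omega)|^{-2}\,\frac{d\omega}{\omega^2}.\tag{2.1}$$

Given $D$, the norm $\|h^{(k)}\|$ is smallest when $|H(i\omega)|^2=\min(1,|\omega/\omega_0|^{-\nu})$, and then $\|h^{(k)}\|^2=JD^{1-\nu}$. If the filter is continually retuned to the current lag, we expect

$$\dot D=\tfrac{d-1}2\,J\varepsilon^2D^{1-\nu}.$$

Solving this equation gives (1.3) with $m=0$.

The proofs use the next two lemmas. The first supplies the kernel, and the second a nearly least favourable motion of the target.

**Lemma 2.1.** *For every $\gamma>0$ there are a real function $h\in C_c^\infty(0,\infty)$ and a constant $c>0$ such that $\int h=\int th(t)\,dt=1$, $\|h^{(k)}\|^2\le(1+\gamma)J$, and*

$$1-|H(i\omega)|^2\ge c\min(1,\omega^2),\qquad\omega\in\mathbb R.\tag{2.2}$$

Let $B,W$ be independent scalar Wiener processes, and let $I^k$ denote $k$-fold integration from zero. For a polynomial $p$, define $\theta$ and $\xi$, with zero initial values, by

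$$p(d/dt)\,\theta=B,\qquad d\xi_t=(I^k\theta)(t)\,dt+dW_t.\tag{2.3}$$

**Lemma 2.2.** *For every $G\in(0,G^*)$ there are a real polynomial $p$, whose roots have negative real parts, and a number $L>0$ such that*

$$\int_0^L\Big[\operatorname{Var}(B_t\mid\xi_s,\,s\le t)-E(B_t-\theta_t)^2\Big]dt\ge GL.$$

## 3 Proof of Theorem 1.1: Upper Bound

**1. Reduction.** Put $\delta=(T\varepsilon^2/\ell^2)^{1/\nu}$. Replace $S(t)$ by $S(\delta t)/(\ell\delta^k)$, and do the same for $Y$. Then $K$ becomes the unit ball, the horizon becomes $N=T/\delta$, and the noise intensity becomes $\sigma=N^{-1/2}$. Put

$$w(x)=(1-x/N)^m,\qquad \Pi f=\sum_{i=0}^m(-1)^iw^{(i)}f^{(k-1-i)}.$$

Then $(\Pi f)'=wf^{(k)}$ and $\Pi f(N)=m!\,N^{-m}f^{(j)}(N)$. Hence the error in the original units is $\ell\delta T^m/m!$ times $|R(N)|$, where $R=\Pi S-\Pi Y$. Theorem 1.1 is therefore equivalent to the statement that the minimax value of $(E|R(N)|^2)^{1/2}$ tends to $\rho(1)$, where

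$$\rho(x)^\nu=\nu\,\frac{d-1}2\,J\int_0^x(1-y)^{m\nu}dy.\tag{3.1}$$

For the rest of this section we use the clock $t=\kappa(x)=\int_0^xw$, whose horizon is $N'=N/(m+1)$. Let $V,Z,\tilde w$ denote $\Pi S,\Pi Y,w$ as functions of $t$. Now $R=V-Z$, and $u=\dot V$ satisfies $|u|\le1$. Every adapted $Z$ with $|\dot Z|\le1$ comes from a proper tracker: take $Y^{(k)}(x)=\dot Z(\kappa(x))$, $Y^{(k-1)}(0)=Z(0)$, and zero for the other initial values.

**2. Smoothing.** Let $g\in C_c^\infty(0,\infty)$ have integral one, and put $\bar g(y)=\int_{-\infty}^yg$. Define

$$\varphi_t(x)=(-1)^k\partial_x^k\big[\bar g(t-\kappa(x))\,w(x)\big].$$

Since $w^{(k)}=0$, this function vanishes unless $t-\kappa(x)\in\operatorname{supp}g$. Integrating $\bar g(t-\kappa)\,wS^{(k)}$ by parts $k$ times gives $\int\varphi_tS=(g*V)(t)$. So we have an adapted smooth process

$$U_g(t):=\int\varphi_t(x)\,dX_x=(g*V)(t)+\zeta_g(t),\qquad \zeta_g(t)=\sigma\int\varphi_t\,dW.$$

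All derivatives of $w$ are $O(\sigma^2)$, and hence

$$\partial_t^i\varphi_t=w^{k+1}g^{(k-1+i)}(t-\kappa)+O(\sigma^2).$$

The remainder has $L^2$-norm $O(\sigma)$ on $[-N,N]$. Thus the coordinates of $\zeta_g^{(i)}(t)$ are independent centred Gaussian variables with variance

$$\sigma^2\Big[\int g^{(k-1+i)}(t-y)^2\,\tilde w(y)^{2k+1}dy+O(\sigma)\Big].\tag{3.2}$$

Moreover, $\zeta_g$ has a finite range of dependence, bounded independently of $\sigma$.

**3. The tracker.** We choose small parameters in the order $\gamma$, $\tau$, $\mu$, with $\mu\le\gamma^2$, and then let $\sigma\to0$. Constants $c,C$, and those in $O(\cdot)$ below, may depend on $\gamma$, but not on $\tau,\mu,\sigma$ or $S$.

Take $h$ from Lemma 2.1. Put $h_b(t)=b^{-1}h(t/b)$ for $b$ in the finite set $\mathcal B=\gamma^2\mathbb Z\cap(0,1/\gamma]$. Let all these kernels be supported in $(0,A)$. As a pilot estimate of $V$, take $P=U_g$, where $g$ is a smooth probability density supported in $(0,\mu/2)$.

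The tracker starts from $Z(0)=P(0)$ and moves in stages. Suppose that a stage begins at time $s$, and put $r=|P(s)-Z(s)|$. If $r\notin[\gamma,1/\gamma]$, the tracker rests for a time $\gamma$.

Otherwise the stage is *active*. Put $e=(P(s)-Z(s))/r$, and choose $b\in\mathcal B$ with $\gamma^2\le r-b<2\gamma^2$. The route consists of the segment from $Z(s)$ to $\Gamma(s):=P(s)-be$, followed by the curve $\Gamma(t)$, $t\ge s$, with velocity

$$\dot\Gamma(t)=\dot U_{h_b}(t)+\int_{-\infty}^sh_b'(t-y)\big[P(s)+(y-s)e-P(y)\big]dy.\tag{3.3}$$

The integral replaces the past of the target by a straight run in the direction $e$. The tracker follows the route at unit speed. The length of the route between $Z(t)$ and $\Gamma(t)$ is

$$Q(t)=r-b+\int_s^t(|\dot\Gamma|-1).$$

The stage ends when $Q$ reaches zero, when it has lasted $\tau N$, or at time $N'$, whichever comes first. The tracker is adapted because $Q\ge0$. Every stage but the last lasts at least $\gamma^2$.

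**4. The length of a smoothed path.** The kernel $h$ need not be positive, so the smoothed speed may exceed one. Nevertheless, the total length does not increase.

**Lemma 3.1.** *Let $\bar u:\mathbb R\to\mathbb R^d$ be measurable with $|\bar u|\le1$, and equal to constant unit vectors near $-\infty$ and near $+\infty$. Put $\bar a=h_b*\bar u$ with $b\in\mathcal B$. Then*

$$\mathcal E:=\int_{\mathbb R}(1-|\bar a|)\ \ge\ c\int_{\mathbb R}\Big(\big||\bar a|-1\big|+|\dot{\bar a}|^2\Big).$$

*Proof.* The derivative of $\bar u$ is a compactly supported distribution. Let $\chi$ be its Fourier transform, and put $F(d\omega)=|\chi(\omega)|^2d\omega/(2\pi\omega^2)$. By Plancherel's theorem,

$$\int|\bar u(t+y)-\bar u(t)|^2dt=\int|e^{i\omega y}-1|^2F(d\omega).$$

In particular, $M=\int(1-|\bar u|^2)+\int\min(1,\omega^2)\,dF$ is finite. Since $\int h_b=1$,

$$1-|\bar a(t)|^2=h_b*(1-|\bar u|^2)(t)+\frac12\iint h_b(y)h_b(z)\,|\bar u(t-y)-\bar u(t-z)|^2dy\,dz.$$

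Integrating in $t$ and using (2.2), we get

$$\int(1-|\bar a|^2)=\int(1-|\bar u|^2)+\int\big(1-|H(ib\omega)|^2\big)dF\ge cM.$$

Taking absolute values before integrating gives $\int|1-|\bar a|^2|\le CM$. Also, $\int|\dot{\bar a}|^2=\int\omega^2|H(ib\omega)|^2dF\le CM$. It remains to use $1-|\bar a|\ge\frac12(1-|\bar a|^2)$ and $|1-|\bar a||\le|1-|\bar a|^2|$. □

**5. A typical event.** For $b\in\mathcal B$ write $a=h_b*u$, $\zeta=\zeta_{h_b}$ and $\eta=\dot\zeta$. Let $\eta^\perp$ be the component of $\eta$ orthogonal to $a$, or to a fixed unit vector where $a=0$. Put $\lambda=\sigma\log N$. Let $\Omega$ be the event that the following hold for all $b\in\mathcal B$:

(i) $|P-V|\le\mu$ on $[-A,N']$, and $|\zeta|+|\eta|\le\lambda$ on $[0,N']$;

(ii) for every interval $I\subset[0,N']$ with integer endpoints,

$$\Big|\int_I\langle\dot a,\zeta\rangle\Big|\le\lambda\|\dot a\|_{L^2(I)},\qquad \int_I|\eta^\perp|^2\le E\int_I|\eta^\perp|^2+\sigma^{1/2}.$$

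The complement of $\Omega$ has probability $o(N^{-q})$ for every $q$, uniformly in $S$. Indeed, (i) follows from (3.2), Sobolev's inequality on unit intervals and Gaussian tail bounds. As $a$ is non-random, the first integral in (ii) is a centred Gaussian variable with variance at most $C\sigma^2\|\dot a\|^2_{L^2(I)}$. The second is a sum of at most $N$ finitely dependent terms, each of $L^q$-norm $O(\sigma^2)$. By the Marcinkiewicz–Zygmund inequality, its centred $L^q$-norm is $O(\sigma)$ for each fixed $q\ge2$. Markov's inequality and a union bound over $O(N^2)$ intervals prove the claim.

**6. One stage.**

**Lemma 3.2.** *Let $\mu$, and then $\sigma$, be sufficiently small. On $\Omega$, at every time $t$ of an active stage that began at $s$,*

$$|R(t)|\le|R(s)|+\Lambda+C\mu,\qquad \Lambda=\frac{d-1}2\,\sigma^2\|h_b^{(k)}\|^2\int_s^t\tilde w^{2k+1}.$$

*If $Q(t)=0$, the term $C\mu$ can be omitted.*

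*Proof.* Choose a unit vector $e'$ with $R(t)=|R(t)|e'$. We continue the motion of the target straight away from the tracker. Namely, let $\bar u=e$ before $s$, $\bar u=u$ on $[s,t]$, and $\bar u=e'$ after $t$. Let $\bar V$ be the primitive of $\bar u$ that equals $V$ on $[s,t]$, and take $\bar a,\mathcal E$ from Lemma 3.1.

By (3.3) and (i), on $[s,t]$ we have $\dot\Gamma=\bar a+\eta+\beta$, where $|\beta|\le C\mu$ and $\beta=0$ after $s+A$. Since $(h_b*\bar V)(s)=V(s)-be$ and $\eta=\dot\zeta$, it follows that

$$|\Gamma(t)-(h_b*\bar V)(t)|\le C\mu.$$

Further, $(h_b*\bar V)(t+A)=V(t)+(A-b)e'$. Therefore

$$|R(t)|+A-b=\big\langle e',(h_b*\bar V)(t+A)-Z(t)\big\rangle\le\int_t^{t+A}|\bar a|+Q(t)+C\mu.$$

As $|\bar a|=1$ outside $[s,t+A]$, this means that

$$|R(t)|\le r-\mathcal E+\int_s^t(|\dot\Gamma|-|\bar a|)+C\mu.\tag{3.4}$$

Let $I$ be the largest interval with integer endpoints in $[s+A,t]$; it may be empty. The set $[s,t]\setminus I$ contributes $O(\mu)$ to the integral in (3.4). On $I$ we have $\bar a=a$ and $\dot\Gamma=a+\eta$. For $|\eta|\le\lambda\le1/4$,

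$$|a+\eta|-|a|=\langle a,\eta\rangle+\tfrac12|\eta^\perp|^2+O\big(\lambda\big||a|-1\big|+\lambda^3\big).\tag{3.5}$$

For $|a|=1$ this is Taylor's formula. It extends to $|a|\ge1/2$ because there the gradient of $|a+\eta|-|a|-\langle a,\eta\rangle$ in $a$ is $O(\lambda)$. For $|a|<1/2$ it is trivial.

Integration by parts, (i), (ii) and Lemma 3.1 give $|\int_I\langle a,\eta\rangle|\le C\lambda(1+\mathcal E)$. Since $N\lambda^3\to0$, integration of (3.5) yields

$$\int_s^t(|\dot\Gamma|-|\bar a|)=\frac12\int_I|\eta^\perp|^2+O(\mu+\lambda\mathcal E).\tag{3.6}$$

By (ii) and (3.2), the first term on the right is at most $\Lambda+C\sigma^{1/2}$. Using $r\le|R(s)|+\mu$ in (3.4), we obtain

$$|R(t)|\le|R(s)|+\Lambda-\mathcal E/2+C\mu.$$

This proves the first assertion, because $\mathcal E\ge0$.

Finally, (3.6) and Lemma 3.1 give $Q(t)\ge\gamma^2-C\mathcal E-C\mu$. If $Q(t)=0$ and $\mu$ is small, then $\mathcal E\ge c\gamma^2$, and $\mathcal E/2$ absorbs the term $C\mu$. □

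**7. Summation over the stages.** We work on $\Omega$. During a rest with $r<\gamma$ we have $|R|\le3\gamma$. In an active stage, $|R(s)|\ge\gamma/2$ and

$$b\ge|R(s)|-3\gamma^2\ge(1-6\gamma)|R(s)|.$$

Since $\Lambda\le C\tau$, we can choose $\tau$ so that $\Lambda\le\gamma|R(s)|$. Now $\|h_b^{(k)}\|^2\le(1+\gamma)Jb^{1-\nu}$ implies

$$(|R(s)|+\Lambda)^\nu\le|R(s)|^\nu+c_\gamma\,\nu\,\frac{d-1}2\,J\sigma^2\int_s^t\tilde w^{2k+1},\qquad c_\gamma=\frac{(1+\gamma)^\nu}{(1-6\gamma)^{\nu-1}}.$$

The term $C\mu$ of Lemma 3.2 is needed only for the stages that last $\tau N$ and for the current stage. There are at most $1+1/\tau$ of them. Also,

$$\sigma^2\int_0^{N'}\tilde w^{2k+1}dt=\int_0^1(1-y)^{m\nu}dy.$$

By induction over the stages, as long as no stage with $r>1/\gamma$ has begun,

$$|R(t)|^\nu\le(3\gamma)^\nu+c_\gamma\,\rho(1)^\nu+C\mu(1+1/\tau).$$

For small $\gamma$ and $\mu$, this bound itself excludes $r>1/\gamma$. It therefore holds up to time $N'$.

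Outside $\Omega$ we have $|R(N')|\le|P(0)-V(0)|+2N$, which contributes $o(1)$ to the second moment. Letting $\sigma$, then $\mu$, and then $\gamma$ tend to zero gives the upper bound $\rho(1)$. □

## 4 Proof of Theorem 1.1: Lower Bound

We keep the rescaling of Section 3 but do not change the clock. Thus $\dot R=w(u-v)$ on $[0,N]$, where $u=S^{(k)}$ and $v=Y^{(k)}$. Fix $G\in(0,G^*)$, and take $p,L$ from Lemma 2.2. We may assume that the tracker has finite maximal risk.

**1. The prior.** Let $S=0$ on $[-N,0]$. The target keeps a current unit direction $e$, which is initially uniform on the sphere. The interval $[0,N]$ is divided, non-randomly, into straight runs and blocks. On a straight run, $u=e$.

A block of scale $b$, beginning at $s$, has length $bL$. Take a fresh pair $(B,\theta)$ with values in $e^\perp$, whose $d-1$ coordinates are independent copies of the pair in (2.3). With $\alpha=\sigma b^{-k-1/2}$, put

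$$u(s+bt)=\frac{e+\alpha\theta_t}{|e+\alpha\theta_t|},\quad 0<t<L,\qquad e_+=\frac{e+\alpha B_L}{|e+\alpha B_L|}.$$

At the end of the block, $e_+$ becomes the current direction. All these signals belong to the class, and they are independent of $W$.

At the division points, consider $y=E\langle R,e\rangle$. Initially $y=0$, because $e$ is centred and independent of $R(0)$. On a straight run $y$ does not decrease, because $\langle e-v,e\rangle\ge0$. The final value of $y$ is a lower bound for the maximal risk.

**2. One block.** Fix $b$. Given the signal and the noise up to time $s$, the mean of $e_+$ is $\lambda_\sigma e$, where

$$\lambda_\sigma=E(1+\alpha^2|B_L|^2)^{-1/2}=1-\tfrac{d-1}2\alpha^2L+o(\sigma^2).$$

So the value of $y$ after the block is

$$y_+=\lambda_\sigma y+\int_s^{s+bL}w\,E\langle u-v,e_+\rangle.\tag{4.1}$$

Since $|v|\le1=|u|=|e_+|$,

$$\langle u-v,e_+\rangle\ge\tfrac12|v-e_+|^2-\tfrac12|u-e_+|^2.\tag{4.2}$$

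At time $s+bt$, the quantity $\alpha^{-2}E|u-e_+|^2$ is bounded uniformly in $t\le L$ and $\alpha$. It converges to

$$(d-1)\big[L-t+E(B_t-\theta_t)^2\big].$$

Here and in (4.3), $B,\theta,\xi$ are the scalar processes of (2.3).

To bound the first term in (4.2), reveal to the tracker the signal, the noise and the direction up to time $s$. Subtract from the observations the known continuation with $u=e$, and rescale. The new observations take the form

$$d\xi_t=(I^k\theta^\alpha)(t)\,dt+dW_t,\qquad \theta^\alpha_t=\big(u(s+bt)-e\big)/\alpha.$$

We have $E\int_0^L|\theta^\alpha-\theta|^2\to0$. By Girsanov's formula and Pinsker's inequality, the joint law of $(B,\xi)$ converges in total variation to its law in the linear model with $\theta^\alpha=\theta$. In that model the component of $\xi$ along $e$ is pure noise. Also, $(e_+-e)/\alpha\to B_L$ in probability.

Truncate the quadratic loss at a fixed level and pass to the linear model. There, by Anderson's inequality, the conditional mean is optimal for the truncated loss. Removing the truncation gives

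$$\liminf_{\sigma\to0}\ \alpha^{-2}\inf_vE|v-e_+|^2\ge(d-1)\big[L-t+\operatorname{Var}(B_t\mid\xi_r,\,r\le t)\big].\tag{4.3}$$

The infimum is over all estimators available at time $s+bt$. It depends only on $\alpha$ and $t$, so the bound is uniform over trackers and over blocks of scale $b$.

On a block, $w\ge0$ and $w=w(s)+O(\sigma^2)$. Combining (4.1)–(4.3), Fatou's lemma and Lemma 2.2, we get

$$y_+\ge\lambda_\sigma y+\tfrac{d-1}2\,\alpha^2L\,b\,G\,w(s)-o(\sigma^2).\tag{4.4}$$

**3. Choice of the scales.** In the slow time $x=s/N$, a block has length $\Delta x=\sigma^2bL$, and $\alpha^2L=b^{-\nu}\Delta x$. Up to $o(\Delta x)$, the right-hand side of (4.4) is an Euler step for the linear equation

$$y'=\tfrac{d-1}2\,b(x)^{-\nu}\big[b(x)\,G\,(1-x)^m-y\big].\tag{4.5}$$

Let $b(x)$ be a positive step function on $[\gamma,1-\gamma]$. Fill each interval of constancy with blocks of the corresponding scale, and use straight runs on the rest of $[0,N]$. The recursion (4.4) is increasing in $y$. Hence the lower limit of the minimax risk is at least $y(1-\gamma)$, where $y$ solves (4.5) with $y(\gamma)=0$. By uniform approximation, the same holds for every continuous positive $b(x)$.

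Take

$$b(x)=\frac{\pi\rho(x)}{\nu(1-x)^m}.$$

Then $b(x)G^*(1-x)^m=\nu\rho(x)/(\nu-1)$, and (3.1) shows that $(G/G^*)\rho$ solves (4.5). The difference of two solutions decreases in absolute value, so

$$y(1-\gamma)\ge\frac G{G^*}\big(\rho(1-\gamma)-\rho(\gamma)\big).$$

Letting $\gamma\to0$ and $G\to G^*$ gives the lower bound $\rho(1)$. Theorem 1.1 is proved. □

## 5 Other Constraint Sets. Proof of Theorem 1.2

We return to the original units.

**Proof of (a).** Put $\delta=\varepsilon^{1/(k+1)}$ and $t_i=i\delta$. Let $g$ be a smooth probability density supported in $(0,1)$, and put $g_\delta(t)=\delta^{-1}g(t/\delta)$. Then

$$\widehat V_i:=\int g_\delta^{(k-1)}(t_i-s)\,dX_s=V_i+\zeta_i,\qquad V_i=(g_\delta*S^{(k-1)})(t_i).$$

The error $\zeta_i$ depends only on $W$, and $E|\zeta_i|^2=C\varepsilon^2\delta^{1-2k}=C\delta^3$. By convexity, $V_i-V_{i-1}=\delta u_i$ with $u_i\in K$.

Write $Z_i=Y^{(k-1)}(t_i)$, and let $\operatorname{pr}_K$ be the Euclidean projection onto $K$. Define the tracker recursively by $Z_0=\widehat V_0$ and

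$$Y^{(k)}(t)=v_i:=\operatorname{pr}_K\big((\widehat V_i-Z_i)/\delta\big),\qquad t_i<t<t_{i+1}.$$

Put $r_i=V_i-Z_{i+1}$, so that $r_i-r_{i-1}=\delta(u_i-v_i)$. The variational inequality for the projection, tested at $u_i$, reads $\langle r_i+\zeta_i,\,r_i-r_{i-1}\rangle\le0$. Therefore

$$|r_i|^2-|r_{i-1}|^2\le-2\langle\zeta_i,r_i-r_{i-1}\rangle-|r_i-r_{i-1}|^2\le|\zeta_i|^2.\tag{5.1}$$

This holds for each path, however the signal depends on the noise. Since $r_0=-\zeta_0-\delta v_0$, summation over at most $T/\delta$ steps gives $E\max_i|r_i|^2\le C\delta^2$. On $[t_i,t_{i+1}]$ we have $S^{(k-1)}-Y^{(k-1)}=r_i+O(\delta)$. This proves (a) for $j=k-1$.

For $j<k-1$, let $Y^{(j)}(0)$ be a kernel estimate of bandwidth $\delta$. Use a smooth kernel on $(0,1)$ with integral one and vanishing moments of orders $1,\dots,k-1$. Its bias is $O(\delta^{k-j})$, and its stochastic error has order $\varepsilon\delta^{-j-1/2}$. Both are $O(\delta)$, and integration in time completes the proof. □

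For $k=1$ and errors bounded by one, (5.1) gives a distance of order $\delta+\sqrt{T/\delta}$. The choice $\delta=T^{1/3}$ recovers the order of Rote's upper bound [4], now for any convex $K$.

**Proof of (b).** Subtracting a known polynomial from the signal and the tracker translates $K$, so we may assume that $0\in K$. Put $\delta=T/\lceil\varepsilon^{-1/(k+1)}\rceil$ and $t_i=i\delta$. Let $B$ be a Wiener process in $\mathbb R^d$, independent of $W$. Take $S=0$ on $[-T,0]$ and

$$S^{(k)}(t)=\nabla f_K(B_{t_{i+1}})\in K,\qquad t_i<t<t_{i+1}.$$

The gradients exist almost surely. Write $v=Y^{(k)}$ and $m=k-1-j$. Taylor's formula, the independence of the increments of $B$, and the identity $\langle\nabla f_K(x),x\rangle=f_K(x)$ give

$$E\big\langle S^{(j)}(T)-Y^{(j)}(T),B_T\big\rangle=\sum_i\int_{t_i}^{t_{i+1}}\frac{(T-t)^m}{m!}\,E\big[f_K(B_{t_{i+1}})-\langle v(t),B_{t_{i+1}}\rangle\big]dt.\tag{5.2}$$

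The expression in brackets is non-negative. Write $B_{t_i}=x$ and $B_{t_{i+1}}=x+\sqrt\delta z$. Condition on $B$ and $W$ up to time $t_i$, and on the unordered pair $\{z,-z\}$. Two equally likely hypotheses remain, namely $S^{(k)}=u_\pm=\nabla f_K(x\pm\sqrt\delta z)$.

For any $v\in K$, the sum of the two corresponding brackets is at least

$$\Delta=f_K(x+\sqrt\delta z)+f_K(x-\sqrt\delta z)-2f_K(x)\ge0.$$

The $L^2$-distance between the two signals on $[t_i,t_{i+1}]$, divided by $\varepsilon$, is at most $C|u_+-u_-|/\sqrt\delta$. Let $\Phi$ be the standard normal distribution function. By the two-point testing bound, the conditional expectation of the bracket is at least

$$\Delta\,\Phi\big(-C|u_+-u_-|/(2\sqrt\delta)\big).\tag{5.3}$$

Alexandrov's theorem [11, Theorem 14.25] states that for almost every $x$ there is a non-negative definite matrix $A(x)$ such that

$$f_K(x+y)=f_K(x)+\langle\nabla f_K(x),y\rangle+\tfrac12\langle A(x)y,y\rangle+o(|y|^2),$$

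and all subgradients at $x+y$ equal $\nabla f_K(x)+A(x)y+o(|y|)$. Consequently, for almost every $(x,z)$, the expression (5.3) divided by $\delta$ tends to

$$\langle A(x)z,z\rangle\,\Phi(-C|A(x)z|).$$

By assumption, this limit is positive on a set of positive measure.

For $T/4\le t_i\le T/2$, the densities of $(B_{t_i},z)$ are bounded below by one fixed positive function. Fatou's lemma shows that (5.2) is at least $c\delta$ for small $\varepsilon$, uniformly over trackers. The Cauchy–Schwarz inequality gives (b). □

## 6 Appendix

Both lemmas of Section 2 follow from one sequence of polynomials. Let $p_n$ be the real polynomial of degree $n(k+1)$, with roots in the open left half-plane and $p_n(0)=1$, for which

$$|p_n(i\omega)|^2=1+\omega^\nu+\dots+\omega^{n\nu}.$$

The first of them, $p_1$, is the Butterworth polynomial. It corresponds to the Kalman gain of [1, Section 2] with $k+1$ in place of $k$. Put

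$$H_n=\frac{p_n}{p_{n+1}},\qquad D_n=p_{n+1}'(0)-p_n'(0),\qquad J_n=\frac1{2\pi}\int\omega^{2k}|H_n(i\omega)|^2d\omega.$$

For $F=\log p_n$ and for $F=1-1/p_n$, Poisson's formula in the right half-plane, taken at $s\downarrow0$, gives

$$F'(0)=\frac1\pi\int\operatorname{Re}F(i\omega)\,\frac{d\omega}{\omega^2}.\tag{6.1}$$

In particular, $D_n$ and $H_n$ satisfy (2.1). The function $|H_n(i\omega)|^{-2}=\omega^\nu+|p_n(i\omega)|^{-2}$ lies between $\max(1,\omega^\nu)$ and $1+\omega^\nu$, and it converges to the former. By dominated convergence,

$$D_n\to\frac\nu\pi,\qquad J_n\to\frac{\nu}{\pi(\nu-1)}.$$

Hence

$$D_n^{\nu-1}J_n\to J,\qquad D_n+J_{n-1}\to G^*.\tag{6.2}$$

**Proof of Lemma 2.1.** The impulse response of $H_n$ decays exponentially and has integral one and mean $D_n$. Its $k$-th derivative has squared norm $J_n$, and $|H_n(i\omega)|\le1$.

Convolve this response with a smooth probability density supported in a short interval $(0,\lambda)$. The mean changes by at most $\lambda$, and the norm of the $k$-th derivative does not increase. The result is a Schwartz function supported in $(0,\infty)$. It satisfies (2.2), because the density does.

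Next, cut this function off smoothly far to the right and normalize its integral. As the cut-off recedes, the kernels converge in the Schwartz space. Hence the functions $|H(i\omega)|^2$ converge uniformly together with two derivatives. They are even and equal to one at zero, so (2.2) persists with a smaller constant.

Finally, dilate the kernel so that its mean becomes one. The squared norm of the $k$-th derivative is then at most a number arbitrarily close to $D_n^{\nu-1}J_n$. Now apply (6.2). □

**Proof of Lemma 2.2.** Take $p=p_n$ with $n\ge1$. We identify $L^2(0,\infty)$ isometrically with the Hardy space $H^2$ by the Laplace transform. For $F=1-1/p_n$ we have, on the imaginary axis,

$$|F|^2=2\operatorname{Re}F-\omega^\nu|H_{n-1}|^2.$$

So (6.1) yields

$$\lim_{t\to\infty}E(B_t-\theta_t)^2=\big\|(1-1/p_n)/s\big\|^2=p_n'(0)-J_{n-1}.\tag{6.3}$$

We claim that

$$\liminf_{t\to\infty}\operatorname{Var}(B_t\mid\xi_s,\,s\le t)\ge p_{n+1}'(0).\tag{6.4}$$

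Put $a(s)=s^{k+1}p_n(s)$ and $q=p_{n+1}$. These polynomials have the same degree, and $|q|^2=1+|a|^2$ on the imaginary axis. Let $\chi$ be the impulse response of $1/a$.

The conditional mean of $B_t$ has the form $\int_0^t\psi_t(t-r)\,d\xi_r$ with $\psi_t\in L^2(0,t)$. Its mean square error is

$$\|1-\psi_t*\chi\|^2_{L^2(0,t)}+\|\psi_t\|^2.$$

Suppose that the lower limit in (6.4) is finite. Along a sequence realizing it, we may assume that $\psi_t$ converges weakly to some $\psi\in L^2(0,\infty)$. Then $\psi_t*\chi\to\psi*\chi$ pointwise. By Fatou's lemma, the lower limit is at least

$$\|E\|^2+\|\Psi\|^2,\qquad E=\frac1s-\frac\Psi a\in H^2,$$

where $\Psi\in H^2$ is the transform of $\psi$.

Compare this pair with $\Psi_0=s^kH_n$ and $E_0=(1-1/q)/s$, which satisfy the same relation. Put $\phi=E_0-E$. Then $\phi$ and $a\phi=\Psi-\Psi_0$ belong to $H^2$. Since $|q|\le C(1+|a|)$, so does $q\phi$. On the imaginary axis,

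$$a\overline{\Psi_0}-\overline{E_0}=-(q-1)/s=-qE_0.$$

The cross term in the expansion of $\|E_0-\phi\|^2+\|\Psi_0+a\phi\|^2$ is therefore a multiple of $\operatorname{Re}\int(q\phi)E_0\,d\omega$. It vanishes, being the integral of a product of two $H^2$ functions. Using the last equality of (6.3) with $n+1$ in place of $n$, we obtain

$$\|E\|^2+\|\Psi\|^2\ge\|E_0\|^2+\|\Psi_0\|^2=\big(p_{n+1}'(0)-J_n\big)+J_n.$$

This proves (6.4).

By (6.3) and (6.4), the integrand in Lemma 2.2 is bounded below and has lower limit at least $D_n+J_{n-1}$. By (6.2), this exceeds $G$ for large $n$. It remains to take $L$ large. □
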